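# Optimal black-box generation of quasiseparable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products are needed to compute a generator of an $n\times n$ quasiseparable matrix of order $s$. Over a large enough field, $2s+1$ random products on the right and $2s$ on the left recover any such matrix with high probability, using a number of further operations linear in $n$. Over an infinite field, no algorithm based on field operations and zero tests can do with fewer than $\min(n,4s+1)$ products, even if it is adaptive and randomized.

Small fields cost more. Over a fixed field with $q$ elements, and for $s=n^{o(1)}$, the optimal number of non-adaptive products is $4s+(2+o(1))\log_q n$. Over an infinite field, the products also form a randomized storage format of minimal size among algebraic formats, in which matrices are added entrywise.

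**Keywords:** quasiseparable matrix, SSS generator, black-box linear algebra, lower bound

## 1 Introduction

Before a quasiseparable matrix can be used in fast algorithms, a generator has to be computed for it. Pernet, Signargout and Villard [PSV23] study this task over an arbitrary field for the SSS, HSS and Bruhat formats. Their constructions from a dense matrix are quadratic in the dimension. For a sparse matrix they obtain a Bruhat generator faster, by multiplying submatrices by random vectors, and they point out the lack of a counterpart for SSS.

We ask how far generation by random projections can be taken when only the whole matrix can be applied to vectors. This setting covers sparse matrices, and also products, inverses and Schur complements whose entries are not available.

**Definition 1.1.** A matrix $A\in\mathsf K^{n\times n}$ is *$s$-quasiseparable* if $A_{k+1..n,\,1..k}$ and $A_{1..k,\,k+1..n}$ have rank at most $s$ for every $k$.

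*Cost notation.* Throughout, $\mathsf K$ is a field, $1\le s\le n$, and $\omega>2$ is a feasible exponent for matrix multiplication. A *right product* returns $Ax$ for a chosen column $x$, and a *left product* returns $yA$ for a chosen row $y$. An algorithm *recovers* $A$ if it outputs a generator of $A$, given $n$, $s$ and access to $A$ through products only. It is *non-adaptive* if it chooses fixed numbers of right and left vectors before seeing any answer.

### 1.1 Black-box recovery

Recovery from products has mostly been studied over $\mathbb R$ and $\mathbb C$, for hierarchical matrices of block rank $k$. The peeling method of Lin, Lu and Ying [LLY11] uses $O(k\log n)$ products. Martinsson [Mar11] uses $O(k)$ products for HSS matrices, but also reads entries. Levitt and Martinsson [LM24] remove the access to entries, with about $3k$ products on each side. See [ACK+25, Yes26] for later work on HSS and $\mathcal H^2$ matrices.

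An $s$-quasiseparable matrix has HSS rank $2s$ in the worst case [PSV23], so [LM24] takes about $12s$ products. This is the smallest count we know of in the literature that covers the whole class.

Halikias and Townsend [HT24] study the number of products needed for several structures, including tridiagonal, low-rank and hierarchical matrices. Lower bounds for hierarchical matrices with non-nested bases are given in [CKH+24]. For quasiseparable matrices, comparing the number of parameters with the number of returned field elements rules out $4s$ products only when $n>4s^2+2s$.

### 1.2 Contributions

**Theorem 1.2.** *The following hold for $n\times n$ $s$-quasiseparable matrices.*

1. *Let $1\le b\le s$ and let $S\subseteq\mathsf K$ be finite. A non-adaptive algorithm computes an $s$-SSS generator from $2s+b$ right products and $2s$ left products, in $O(ns^\omega/b)$ further operations. On every input it succeeds with probability at least $1-5ns/|S|$.*
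2. *Let $\mathsf K$ be infinite. For every algebraic algorithm (Section 4.1), possibly adaptive and randomized, there is an input on which each correct run makes at least $\min(n,4s+1)$ products.*
3. *Let $\mathsf K=\mathbb F_q$, and let $t$ be the least number of products of a non-adaptive algorithm that succeeds with probability at least $1/2$ on every input. Then $t\le 4s+2\log_q n+7$. If $n\ge3(t+2)$, then also $t\ge 4s+2\log_q\frac n{t+2}-6$.*

Since $n$ products reveal any matrix, the first two items show that the optimum over an infinite field is exactly $\min(n,4s+1)$, for all $n$ and $s$. The first item makes no genericity assumption on $A$. The lower bounds do not apply to algorithms that read entries, such as those of [PSV23].

Sections 2 and 3 give the algorithm, which also yields an SSS generator from a sparse matrix. Section 4 proves the second item and determines how the products can be divided between the two sides. Section 5 proves the third, and shows that a logarithmic number of products remains necessary with adaptivity. Section 6 uses the products as a storage format.

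The algorithm rests on one identity, a discrete form of Green's formula. It exposes the sum of the two state spaces at each cut, and two sweeps then separate the summands. Isolating a diagonal block by means of the local rows of the test matrix is an idea of [LM24]. Obtaining states as intersections of row spaces is familiar from subspace identification [MDVV89]. All results concern exact arithmetic, and we make no claim about numerical stability.

## 2 Presentation of the sketch

### 2.1 SSS generators

Partition $\{1,\dots,n\}$ into $N$ consecutive intervals and slice $A$ accordingly. An SSS generator on this partition is a family of matrices, with inner dimensions at most $s$, such that

$$
A_{i,j}=\begin{cases}P_iR_{i-1}\cdots R_{j+1}Q_j& i>j,\\ D_i& i=j,\\ U_iW_{i+1}\cdots W_{j-1}V_j& i<j.\end{cases}\tag{1}
$$

With intervals of length one, such a generator exists if and only if $A$ is $s$-quasiseparable [EG99]. With intervals of length $s$ (the last may be shorter), it is an $s$-SSS generator in the sense of [PSV23], after padding with zeros.

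In Sections 2 and 3 we fix $1\le b\le s$ and cut each interval of the $s$-grid into at most $\lceil s/b\rceil$ pieces of length at most $b$. Then $N\le\min(n,4n/b)$. Indices in these two sections refer to this finer partition.

### 2.2 Faithful sketches

Let $A$ be $s$-quasiseparable. For $0\le k\le N$ put
$$A_k^-=A_{>k,\le k},\qquad A_k^+=A_{\le k,>k}.$$
Let $\mathcal R_k^\pm$ and $\mathcal C_k^\pm$ be the row and column spaces of $A_k^\pm$, with vectors extended by zeros to length $n$. These spaces are zero for $k=0$ and $k=N$.

Let $I_k$ be block row $k$ of the identity matrix, let $\mathcal I_k$ be its row space, and put
$$\mathcal S_k=\mathcal R_{k-1}^-\oplus\mathcal I_k\oplus\mathcal R_k^+ .$$
The sum is direct because the supports are disjoint, and $\dim\mathcal S_k\le2s+b$.

Removing block $k$ from a row of $A_k^-$ leaves a row of $A_{k-1}^-$, and similarly above the diagonal. Hence

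$$
\mathcal R_k^-\subseteq\mathcal R_{k-1}^-\oplus\mathcal I_k,\qquad
\mathcal R_{k-1}^+\subseteq\mathcal I_k\oplus\mathcal R_k^+,\qquad
\operatorname{row}(I_kA)\subseteq\mathcal S_k. \tag{2}
$$

**Definition 2.1.** Let $X\in\mathsf K^{n\times p}$ and $Y\in\mathsf K^{r\times n}$. The *sketch* of $A$ is $(AX,YA)$. The pair $(X,Y)$ is *faithful* for $A$ if, for $1\le k\le N$,

- $v\mapsto vX$ is injective on $\mathcal S_k$, and
- $u\mapsto Yu$ is injective on $\mathcal C_k^-\oplus\mathcal C_k^+$.

**Lemma 2.2.** *Let $p=2s+b+e$ and $r=2s+e$ with $e\ge0$. Draw the entries of $X$ and $Y$ independently and uniformly from $S$. The pair fails to be faithful for $A$ with probability at most $N(4s+b)/|S|$. If $S=\mathsf K=\mathbb F_q$, this probability is also at most $2Nq^{-e}/(q-1)$.*

*Proof.* Let the $d\le2s+b$ rows of $B$ be a basis of $\mathcal S_k$. The leading $d\times d$ minor of $BX$ is a non-zero polynomial of degree $d$ in the entries of $X$. By the Schwartz–Zippel lemma it vanishes with probability at most $d/|S|$.

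When $S=\mathbb F_q$, the matrix $BX$ is uniformly distributed. Its rows are then dependent with probability at most $\sum_{i<d}q^{i-p}\le q^{-e}/(q-1)$.

The same arguments apply to $Y$, with $d\le 2s$. A union bound over $k$ concludes. ∎

### 2.3 The flux through a cut

Write $X_k$ and $(AX)_k$ for block rows, and $Y_k$ and $(YA)_k$ for block columns. The *flux* through cut $k$ is the $r\times p$ matrix
$$F_k=\sum_{j\le k}\bigl((YA)_jX_j-Y_j(AX)_j\bigr).$$
It depends only on $X$, $Y$ and the sketch.

**Lemma 2.3.** *If $(X,Y)$ is faithful for $A$, then for $1\le k\le N$,*

$$
\begin{aligned}
\mathcal R_k^-X&=(\mathcal R_{k-1}^-X+\operatorname{row}X_k)\cap\operatorname{row}F_k,\\
\mathcal R_{k-1}^+X&=(\operatorname{row}X_k+\mathcal R_k^+X)\cap\operatorname{row}F_{k-1}.
\end{aligned}\tag{3}
$$

*Proof.* The term $Y_{\le k}A_{\le k,\le k}X_{\le k}$ occurs in $F_k$ with both signs. What remains is
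$$F_k=YM_kX,\qquad M_k=\begin{bmatrix}0&-A_k^+\\A_k^-&0\end{bmatrix}.$$
Since $Y$ is injective on the column space of $M_k$, the matrices $YM_k$ and $M_k$ have the same row space. Thus $\operatorname{row}F_k=(\mathcal R_k^-\oplus\mathcal R_k^+)X$ for $0\le k\le N$.

Comparing supports and using (2), we get
$$
\begin{aligned}
(\mathcal R_{k-1}^-\oplus\mathcal I_k)\cap(\mathcal R_k^-\oplus\mathcal R_k^+)&=\mathcal R_k^-,\\
(\mathcal I_k\oplus\mathcal R_k^+)\cap(\mathcal R_{k-1}^-\oplus\mathcal R_{k-1}^+)&=\mathcal R_{k-1}^+.
\end{aligned}
$$
All these spaces lie in $\mathcal S_k$. Multiplication by $X$ is injective there, so it preserves both intersections. ∎

## 3 Construction of the generators

### 3.1 SSS generator from a sketch

Algorithm 1 runs the first recurrence of (3) forwards and the second backwards. Each block of the generator is then obtained from a small linear system.

---

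**Algorithm 1** `SketchToSSS`

**Input:** $X$, $Y$, $AX$, $YA$
**Output:** an $s$-SSS generator for $A$, if $(X,Y)$ is faithful for $A$

1. Set $F_0\leftarrow0$. Let $H_0^-$ and $H_N^+$ be matrices with no rows.
2. For $k=1,\dots,N$:
   - $F_k\leftarrow F_{k-1}+(YA)_kX_k-Y_k(AX)_k$;
   - $H_k^-\leftarrow$ a basis of $(\operatorname{row}H_{k-1}^-+\operatorname{row}X_k)\cap\operatorname{row}F_k$.
3. For $k=N,\dots,1$:
   - $H_{k-1}^+\leftarrow$ a basis of $(\operatorname{row}X_k+\operatorname{row}H_k^+)\cap\operatorname{row}F_{k-1}$.
4. For $k=1,\dots,N$, find $P_k,Q_k,R_k,U_k,V_k,W_k,D_k$ such that
$$
\begin{aligned}
H_k^-&=R_kH_{k-1}^-+Q_kX_k,\\
H_{k-1}^+&=V_kX_k+W_kH_k^+,\\
(AX)_k&=P_kH_{k-1}^-+D_kX_k+U_kH_k^+.
\end{aligned}
$$
5. Fail if a basis has more than $s$ rows or a system has no solution. Otherwise merge the pieces within each interval of the $s$-grid and return the result.

---

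**Proposition 3.1.** *Algorithm 1 is correct. For $p,r=O(s)$ it uses $O(ns^\omega/b)$ field operations.*

*Proof.* By Lemma 2.3 and induction, $H_k^\pm$ is a basis of $\mathcal R_k^\pm X$. Faithfulness gives a unique basis $B_k^\pm$ of $\mathcal R_k^\pm$ with $H_k^\pm=B_k^\pm X$. In particular $H_k^\pm$ has at most $s$ rows. Multiplying the inclusions (2) by $X$ shows that the systems of Step 4 have solutions.

Any such solution satisfies
$$
\begin{aligned}
B_k^-&=R_kB_{k-1}^-+Q_kI_k,\\
B_{k-1}^+&=V_kI_k+W_kB_k^+,\\
I_kA&=P_kB_{k-1}^-+D_kI_k+U_kB_k^+.
\end{aligned}
$$
Indeed, in each equation both sides have their rows in $\mathcal S_k$, and they agree after multiplication by $X$.

By the first equation, block column $j\le k$ of $B_k^-$ is $R_k\cdots R_{j+1}Q_j$. By the second, block column $j>k$ of $B_k^+$ is $W_{k+1}\cdots W_{j-1}V_j$. The third equation is then (1).

Two consecutive pieces, numbered 1 and 2, are merged as in the compression algorithm of [PSV23]:
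$$
P=\begin{bmatrix}P_1\\P_2R_1\end{bmatrix},\quad Q=\begin{bmatrix}R_2Q_1&Q_2\end{bmatrix},\quad R=R_2R_1,\quad D=\begin{bmatrix}D_1&U_1V_2\\P_2Q_1&D_2\end{bmatrix},
$$
and symmetrically for $U,V,W$. This preserves (1).

In total the algorithm performs $O(N)$ products and Gaussian eliminations in dimension $O(s)$, and $N\le 4n/b$. ∎

### 3.2 SSS generator from a black box

Lemma 2.2 with $e=0$ and Proposition 3.1 prove Theorem 1.2(1). The choice $b=1$ uses $4s+1$ products. For fixed $0<\varepsilon\le1$, the choice $b=\lceil\varepsilon s\rceil$ uses at most $(4+\varepsilon)s+1$ products and $O(ns^{\omega-1})$ further operations.

**Corollary 3.2.** *An $s$-SSS generator of an $s$-quasiseparable matrix with $|A|$ non-zero entries can be computed in $10s|A|+O(ns^{\omega-1})$ operations, with probability at least $1-5ns/|S|$.*

*Proof.* Take $b=s$. Each of the $5s$ products costs at most $2|A|$ operations. ∎

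The bound of [PSV23] for a Bruhat generator is $2s|A|+O(ns^{\omega-1}\log(n/s))$. Corollary 3.2 has no logarithmic factor, but a larger constant in front of $s|A|$.

If $A$ is symmetric, $2s+1$ products suffice. With $Y=X^T$, the left products are the transposes of the right ones. The condition on $Y$ in Definition 2.1 follows from the one on $X$, since $\mathcal R_k^-\oplus\mathcal R_k^+\subseteq\mathcal S_k$.

## 4 Lower bound over an infinite field

In this section $\mathsf K$ is infinite. From now on, indices refer to single rows and columns.

### 4.1 Algebraic algorithms

For given $n$ and $s$, a deterministic *algebraic algorithm* is a finite computation tree. It may use constants of $\mathsf K$, field operations, zero tests, and products of $A$ with vectors it has computed. A division by zero counts as an error. A randomized algebraic algorithm is a probability distribution on finitely many trees. The algorithm of Section 3 is of this kind.

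Some restriction on the computation is needed. Over $\mathbb Q$, for instance, one product with a vector of huge integers reveals every entry of an integer matrix of known height.

Consider a family of matrices parametrized by polynomials over $\mathsf K$ in indeterminates $\theta$. Let $\mathbf A$ be its *generic matrix*, with entries in $\mathsf K[\theta]$. Let $\mathsf F\subseteq\mathsf K(\theta)$ be the field generated over $\mathsf K$ by these entries.

A *derivation* is a $\mathsf K$-linear map $\partial:\mathsf F\to\mathsf F$ satisfying the Leibniz rule. Derivations form an $\mathsf F$-vector space, and each is determined by the matrix $\partial\mathbf A$.

**Lemma 4.1.** *Fix a randomized algebraic algorithm.*

1. *The family has a member $A$ over $\mathsf K$ such that every tree correct on $A$ is correct on $\mathbf A$, and follows the same path on both.*
2. *Suppose that a tree is correct on $\mathbf A$, and let $X$ and $Y$ collect the right and left vectors of that run. Then no non-zero derivation satisfies $(\partial\mathbf A)X=0$ and $Y(\partial\mathbf A)=0$.*

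*Proof.* Run every tree on $\mathbf A$, computing in $\mathsf F$. Collect all computed elements, together with the entries of the differences between $\mathbf A$ and the matrices described by the outputs. This is a finite subset of $\mathsf K(\theta)$. As $\mathsf K$ is infinite, there is a value of $\theta$ over $\mathsf K$ at which its non-zero members are all defined and non-zero. The corresponding matrix has the first property.

Now let $\partial$ satisfy both equations. We show by induction that it vanishes on every element computed during the run. This is clear for constants and field operations. If it vanishes on a right vector $x$ used by the tree, then
$$\partial(\mathbf Ax)=(\partial\mathbf A)x+\mathbf A\,\partial x=0,$$
and left products are treated in the same way. So $\partial$ vanishes on the output generator. The entries of $\mathbf A$ are polynomials in that generator, hence $\partial\mathbf A=0$. ∎

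### 4.2 Derivations of the generic quasiseparable matrix

Let $\mathbf A$ be given by (1), with intervals of length one, inner dimensions $s$, and indeterminates as generator entries. It has the following property.

> **(G)** A polynomial over $\mathsf K$ vanishes at $\mathbf A$ if and only if it vanishes at every $s$-quasiseparable matrix over every extension of $\mathsf K$.

The class is closed under transposition, so $\mathbf A^T$ also satisfies (G).

Call a matrix *banded* if its $(i,j)$ entry is zero for $|i-j|>s$. We obtain derivations by writing $\mathbf A$ as a fraction of banded matrices. This is the matrix form of the classical description of a linear system by a difference equation.

**Lemma 4.2.** *If $B$ and $C$ are banded and $B$ is invertible, then $A=B^{-1}C$ is $s$-quasiseparable.*

*Proof.* If $k+s\ge n$, then $A_{>k,\le k}$ has at most $s$ rows. Otherwise, the rows of $B$ and $C$ with index above $k+s$ vanish in the first $k$ columns. So $BA=C$ gives
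$$B_{>k+s,\,>k}\;A_{>k,\,\le k}=0.$$
The left factor has full row rank because $B$ is invertible. Its kernel therefore has dimension $s$, and $\operatorname{rank}A_{>k,\le k}\le s$. Reversing the order of the indices gives the bound above the diagonal. ∎

Let $\rho_i$ be the number of $j\in\{1,\dots,n\}$ with $|j-i|\le2s$, that is,

$$\rho_i=\min(n,\ 4s+1,\ i+2s,\ n+1-i+2s).\tag{4}$$

**Lemma 4.3.** *There are an invertible $B\in\mathsf F^{n\times n}$ and subspaces $\mathcal T_i\subseteq\mathsf F^{1\times n}$ of dimension $\rho_i$ with the following property. If row $i$ of $M$ lies in $\mathcal T_i$ for every $i$, then $B^{-1}M=\partial\mathbf A$ for some derivation $\partial$. The same statement holds for $\mathbf A^T$.*

*Proof.* We only use (G), so it suffices to treat $\mathbf A$. Let $J_i$ be the set of indices at distance at most $s$ from $i$. Let $G_i$ be the submatrix of $\mathbf A$ with rows in $J_i$ and columns outside $J_i$.

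The part of $G_i$ on either side of $J_i$ has rank at most $s$, and at most its number of columns. Hence $\operatorname{rank}G_i\le m_i$, where $m_i=\rho_i-|J_i|$ is the number of indices $j$ with $s<|j-i|\le2s$.

Let $A_0$ have ones on the $s$-th subdiagonal and superdiagonal, and zeros elsewhere. It is $s$-quasiseparable, so by (G) we may specialize $\mathbf A$ to $A_0$. Pair each of the $m_i$ columns $j$ above with the row obtained by moving $j$ by $s$ towards $i$. These rows lie in $J_i\setminus\{i\}$, and the resulting $m_i\times m_i$ submatrix of $G_i$ specializes to the identity. Thus $\operatorname{rank}G_i=m_i$, and these rows span the row space of $G_i$.

Row $i$ of $G_i$ specializes to zero. By Cramer's rule it is a combination of the spanning rows, with coefficients that are defined at $A_0$ and vanish there. Take this relation, with coefficient $1$ in position $i$, as row $i$ of $B$. Then $B$ and $C=B\mathbf A$ are banded. Moreover $B$ specializes to the identity, so it is invertible.

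Let $\mathcal T_i$ be spanned by the rows with index in $J_i$ of the identity and of $\mathbf A$. Its dimension is $|J_i|+\operatorname{rank}G_i=\rho_i$. A matrix $M$ as in the statement can be written $M=C'-B'\mathbf A$ with $B'$ and $C'$ banded.

For a new indeterminate $z$, Lemma 4.2 shows that
$$A(z)=(B+zB')^{-1}(C+zC')$$
is $s$-quasiseparable over $\mathsf F(z)$. At $z=0$ its value is $\mathbf A$ and its derivative is $\Delta=B^{-1}M$.

If a polynomial $f$ over $\mathsf K$ vanishes at $\mathbf A$, then $f(A(z))=0$ by (G). Differentiating at $z=0$ gives $df_{\mathbf A}(\Delta)=0$. Therefore $\partial f(\mathbf A)=df_{\mathbf A}(\Delta)$ is a well-defined derivation on the ring generated by the entries of $\mathbf A$. It extends to $\mathsf F$ by the quotient rule. ∎

### 4.3 Number of products

**Lemma 4.4.** *Let $X$ and $Y$ be matrices over $\mathsf F$, with $n$ rows and $n$ columns respectively, of ranks $p$ and $r$. If $p+r<\min(n,4s+1)$, some non-zero derivation satisfies $(\partial\mathbf A)X=0$ and $Y(\partial\mathbf A)=0$.*

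*Proof.* Lemma 4.3 applies to both $\mathbf A$ and $\mathbf A^T$, so we may assume $r\le p$. The matrices $M$ with row $i$ in $\mathcal T_i$ for every $i$ and with $MX=0$ form a space of dimension at least
$$d=\sum_{i=1}^n\max(0,\rho_i-p).$$
For such $M$, the rows of $YB^{-1}M$ lie in the left kernel of $X$, which has dimension $n-p$. Hence $YB^{-1}M=0$ imposes at most $r(n-p)$ linear conditions. As $p<n$, it suffices to prove $d\ge(r+1)(n-p)$.

Put $L=n-p+r$ and $h=\lfloor(p-r)/2\rfloor$. From $p+r\le4s$ we get
$$p-2s\le h\le2s-r.$$
For $1\le a\le L$, the index $i=h+a$ lies between $1$ and $n$, and (4) gives
$$\rho_i-p\ge\min(r+1,\ a,\ L+1-a).$$
An $(r+1)\times(n-p)$ array has $L$ antidiagonals, and the right-hand side is at least the length of the $a$-th one. Summing over $a$ gives $d\ge(r+1)(n-p)$. ∎

Lemmas 4.1 and 4.4 prove Theorem 1.2(2). The balance between the two sides in our algorithm is also forced.

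**Proposition 4.5.** *Let $n\ge4s+1$ and $p,r<n$. The following are equivalent.*

- *Some algebraic algorithm with at most $p$ right products and $r$ left products recovers every $s$-quasiseparable matrix with positive probability.*
- *$p\ge2s$, $r\ge2s$ and $p+r\ge4s+1$.*

*Proof.* The inequalities are sufficient by Theorem 1.2(1), applied to $A$ or $A^T$. The last one is necessary by Theorem 1.2(2).

Consider the family of matrices whose first $s$ and last $s$ rows are arbitrary and whose other rows vanish. They are $s$-quasiseparable, since each block in Definition 1.1 has at most $s$ non-zero rows or at most $s$ columns. For the generic matrix of this family, every matrix supported on those $2s$ rows is of the form $\partial\mathbf A$.

If $r<2s$, there is a non-zero column $u$ supported on those rows with $Yu=0$. Since $p<n$, there is a non-zero row $v$ with $vX=0$. The derivation with $\partial\mathbf A=uv$ then contradicts Lemma 4.1. Transposition gives $p\ge2s$. ∎

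## 5 Lower bounds over a finite field

Let $\mathsf K=\mathbb F_q$. Algorithms may now perform arbitrary computations, and must succeed with probability at least $1/2$ on every input. By averaging, for any distribution of inputs, some fixing of the random choices succeeds with probability at least $1/2$. It is therefore enough to bound deterministic algorithms on a suitable distribution.

### 5.1 Non-adaptive algorithms

In Lemma 2.2, take $b=1$ and let $e\ge0$ be the least integer with $q^e(q-1)\ge4n$. Then $e\le\log_qn+3$, and $4s+1+2e$ products suffice. This is the upper bound of Theorem 1.2(3). In particular, $4s+1$ products suffice when $q>4n$.

The next proposition shows that the extra products are needed on both sides.

**Proposition 5.1.** *Suppose that a non-adaptive algorithm uses $p$ right and $r$ left products, and that $m=\lfloor n/(p+r+2)\rfloor\ge3$. Then*
$$\min(p,r)\ge2s-1+\log_q(m/3).$$

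*Proof.* By transposition it suffices to bound $p$. Assume first that $p\ge2s$, and put $e=p-2s+1$.

Take $m$ disjoint intervals of length $p+r+2$. Split each into consecutive parts $J_1,I,J_2,J_3$, of lengths $s$, $r+1$, $s-1$ and $e+1$. Independently in each interval:

- choose a uniformly random one-dimensional subspace $\ell\subseteq\mathsf K^{1\times(e+1)}$;
- fill $A_{I,J_1}$ and $A_{I,J_2}$ uniformly;
- draw each row of $A_{I,J_3}$ uniformly from $\ell$.

All other entries are zero. The matrix is block diagonal, and the lower and upper parts of each block have rank at most $s$. It is therefore $s$-quasiseparable.

Fix $X$ and $Y$. In each interval, choose a non-zero column $u$ supported on $I$ with $Yu=0$. Choose also a non-zero row $v$ supported on $J_1\cup J_2\cup J_3$ with $vX=0$. These exist because the two supports have sizes $r+1$ and $p+1$.

Call the interval *ambiguous* if the restriction of $v$ to $J_3$ lies in $\ell$. These events are independent, and each has probability at least
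$$\frac{q-1}{q^{e+1}-1}\ge\frac{q^{-e}}2.$$

Given the subspaces $\ell$, the matrix $A$ is uniform in a vector space. For each ambiguous interval, this space contains the matrix $uv$, whose sketch is zero. If $z$ intervals are ambiguous, the sketch map thus has a kernel of dimension at least $z$ on this space, and the algorithm succeeds with probability at most $q^{-z}$. Consequently
$$\tfrac12\le\mathbb E[q^{-z}]\le(1-q^{-e}/4)^m\le\exp(-mq^{-e}/4).$$
This gives $mq^{-e}\le4\ln2<3$, as claimed.

If $p<2s$, place $p+1$ uniformly filled columns around $I$ instead, with at most $s$ on each side. Every interval then contributes to the kernel. The success probability is at most $q^{-m}<1/2$, so this case cannot occur. ∎

With $t=p+r$ and $m\ge3$, we have $m/3\ge n/(4(t+2))$. Adding the bounds on $p$ and $r$ completes the proof of Theorem 1.2(3). For fixed $q$ and $s=n^{o(1)}$, the optimum is therefore $4s+(2+o(1))\log_qn$.

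### 5.2 Adaptive algorithms

**Proposition 5.2.** *Suppose that an adaptive algorithm makes at most $t$ products. Then*
$$q^t\ge\frac1{32}\left\lfloor\frac n{t+1}\right\rfloor.$$
*If $n\ge8s^2+2$, then also $t\ge4s+1$, and the optimal number of products is $\Theta(s+\log_qn)$.*

*Proof.* Put $m=\lfloor n/(t+1)\rfloor$. Let $\mu$ be the following distribution on block diagonal matrices with $m$ blocks of size $t+1$, padded with zeros. Independently, each block is zero with probability $1/2$. Otherwise it is $uv$, for a uniform non-zero column $u$ and a uniform non-zero row $v$. These matrices are $1$-quasiseparable.

Fix a deterministic algorithm and a matrix $A$ that it recovers. Let $X$ and $Y$ collect the $p$ right and $r$ left vectors of that run, and let $z$ be the number of zero blocks of $A$. Let $\mathcal N(A)$ consist of the matrices obtained from $A$ by replacing any subset of its zero blocks by non-zero blocks $uv$ with $Yu=0$ and $vX=0$.

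All members of $\mathcal N(A)$ produce the same run, with output $A$. The sets $\mathcal N(A)$ are therefore disjoint. In a given block, random $u$ and $v$ satisfy the two conditions with probability at least
$$\frac{q^{-r}}2\cdot\frac{q^{-p}}2\ge\delta,\qquad\text{where }\delta=\frac{q^{-t}}4.$$
Hence $\mu(\mathcal N(A))\ge(1+\delta)^z\mu(A)\ge2^{\delta z}\mu(A)$.

The recovered matrices with $z\ge m/4$ thus have total measure at most $2^{-\delta m/4}$. By Chebyshev's inequality, the matrices with $z<m/4$ have measure at most $4/m$. If $q^t<m/32$, the sum of these two bounds is less than $1/4+1/8$, a contradiction.

For the second claim, set $A_{i,j}=u_iv_j$ for $i>j$, with rows $u_i$ and columns $v_j$ of length $s$. Fix $v_1,\dots,v_s$ and $u_{n-s+1},\dots,u_n$ to be the unit vectors. Then $u_i$ and $v_i$ can be read from $A$ for $s<i\le n-s$. Doing the same above the diagonal, and choosing the diagonal freely, gives at least $q^{(4s+1)n-8s^2}$ distinct $s$-quasiseparable matrices.

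A deterministic algorithm with at most $4s$ products has at most $q^{4sn}$ outputs. It recovers a fraction at most $q^{8s^2-n}<1/2$ of these matrices.

Finally, the first bound implies $n\le q^{2t+6}$, so $t=\Omega(s+\log_q n)$. Section 5.1 gives the matching upper bound. ∎

For example, $1$-quasiseparable matrices are recovered from five products when $q>4n$. Over $\mathbb F_2$ they require at least $(1-o(1))\log_2n$ products.

## 6 Storage and sum of sketches

In [PSV23] a sum costs $O(ns^{\omega-1})$ operations in the SSS format and $O(ns^{\omega-1}\log(n/s))$ in the Bruhat format, because the concatenated generators are compressed. A sketch depends linearly on the matrix, so it needs no compression. We show that this linearity costs no extra storage.

Let $n\ge2s+1$ and put
$$\sigma=\sum_{i=1}^n\rho_i=(4s+1)n-2s(2s+1).$$
This is $2s$ less than the bound $4s(n-s)+n$ for the Bruhat generator [PS18]. The pair $(X,Y)$ is shared by all matrices and is not counted.

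**Proposition 6.1.** *Fix $X\in\mathsf K^{n\times(2s+1)}$ of full column rank and $Y\in\mathsf K^{2s\times n}$. A sketch can be stored in $\sigma$ field elements, in such a way that the sketch of a sum is obtained with $\sigma$ additions. An $s$-quasiseparable matrix for which $(X,Y)$ is faithful, with $b=1$, is recovered from these elements in $O(ns^\omega)$ operations.*

*Proof.* Let $J$ index $2s+1$ independent rows of $X$, and let $\bar J$ be its complement. Store $AX$ and the columns of $YA$ indexed by $\bar J$. These are $\sigma$ linear forms in $A$. The missing columns are the unique solution of
$$(YA)_JX_J=Y(AX)-(YA)_{\bar J}X_{\bar J}.$$
Then apply Algorithm 1. ∎

In a sum of many terms, only the final result has to be $s$-quasiseparable. The terms and partial sums may have any order. Lemma 2.2 applies provided that the result does not depend on $(X,Y)$.

Call a format *algebraic* if its encoder and decoder are algebraic algorithms. They may share their random choices. The decoder receives only the stored field elements and finitely many bits.

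**Proposition 6.2.** *Let $\mathsf K$ be infinite. An algebraic format that stores fewer than $\sigma$ field elements fails with probability one on some $s$-quasiseparable matrix.*

*Proof.* Fix the random choices and encode the generic matrix $\mathbf A$ of Section 4.2. This gives elements $c_1,\dots,c_m\in\mathsf F$ with $m<\sigma$. By Lemma 4.3 the space of derivations has dimension at least $\sigma$, so some non-zero derivation vanishes on every $c_i$. It then vanishes on everything the decoder computes, and the output cannot describe $\mathbf A$. Lemma 4.1(1), applied to the encoder followed by the decoder, concludes. ∎

Two gaps remain. We reach a decoding cost of $O(ns^{\omega-1})$ with $(4+\varepsilon)s+1$ products, but only $O(ns^\omega)$ with exactly $4s+1$. Over small fields, we determine the adaptive complexity only up to a constant factor.

## References

- **[ACK+25]** N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.
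- **[CKH+24]** T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson. Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686, 2024.
- **[EG99]** Y. Eidelman, I. Gohberg. On a new class of structured matrices. *Integral Equations Operator Theory* 34, 1999.
- **[HT24]** D. Halikias, A. Townsend. Structured matrix recovery from matrix-vector products. *Numer. Linear Algebra Appl.* 31, 2024.
- **[LLY11]** L. Lin, J. Lu, L. Ying. Fast construction of hierarchical matrix representation from matrix-vector multiplication. *J. Comput. Phys.* 230, 2011.
- **[LM24]** J. Levitt, P.-G. Martinsson. Linear-complexity black-box randomized compression of rank-structured matrices. *SIAM J. Sci. Comput.* 46, 2024.
- **[Mar11]** P.-G. Martinsson. A fast randomized algorithm for computing a hierarchically semiseparable representation of a matrix. *SIAM J. Matrix Anal. Appl.* 32, 2011.
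- **[MDVV89]** M. Moonen, B. De Moor, L. Vandenberghe, J. Vandewalle. On- and off-line identification of linear state-space models. *Int. J. Control* 49, 1989.
- **[PS18]** C. Pernet, A. Storjohann. Time and space efficient generators for quasiseparable matrices. *J. Symbolic Comput.* 85, 2018.
- **[PSV23]** C. Pernet, H. Signargout, G. Villard. Exact computations with quasiseparable matrices. *Proc. ISSAC*, 2023. arXiv:2302.04515.
- **[Yes26]** A. Yesypenko. Quasi-optimal randomized recovery of $\mathcal H^2$ matrices. arXiv:2610.04574, 2026.
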